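# THE MINIMAX VALUE OF A SAMPLED GROUP ACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner may know a symmetry only through a few randomly drawn transformations. Averaging over $M$ of them approximates the equivariant projector with excess risk of order $1/M$. However, this describes one estimator and leaves open what the draws are worth to the best one. In this paper, we answer that question for approximately equivariant regression from $\mathbb R^p$ to $\mathbb R^q$, where the group is unknown and has at most $r$ equivariant parameters. For arbitrary compact groups, ignorance of the group costs order $pq2^{-M}$ additional parameters. For permutation groups on $N=p+q$ coordinates, with $p$ and $q$ comparable, two different laws appear. When $r\ge 2p$, the cost is of order $N\log(2+N2^{-M})$, which falls only linearly in $M$. When $r$ is somewhat smaller than $N$, the cost is $(2+o(1))2^{-M}N\log N$ for fixed or slowly growing $M$, so each draw asymptotically halves the minimax risk. The permutation bounds come from a count of the groups that extend a given tuple of permutations.

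## 1 INTRODUCTION

Equivariance saves labels by tying coefficients together (Elesedy & Zaidi, 2021). Using it normally requires a description of the group. A learner may instead have only some examples of its elements, such as the outputs of an augmentation routine. Each example certifies some ties, and the others must be inferred from labels or given up. How much does one more sampled transformation reduce the unavoidable error?

Existing work analyzes particular uses of the samples. Anonymous (2027) finds the minimax rate for a known approximate symmetry and shows that averaging $M$ sampled actions adds a variance term proportional to $1/M$. Tahmasebi et al. (2026) prove that this dependence is tight for projection estimators with random augmentation. Soleymani et al. (2026) recover the invariant subspace exactly from polynomially many draws. A general estimator can do more: it can compose the observed actions, predict unobserved ones, and check its predictions against the labels. What error must such an estimator still incur?

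In this paper, we make the group part of the unknown parameter and the sampled actions part of the data. Our contributions are as follows:

(1) For arbitrary compact groups, we determine the minimax rate for every $M$. About $\log_2(pq/r)$ actions are necessary and sufficient to match the rate for a known exact symmetry, whereas plain averaging needs about $pq/r$.

(2) For permutation groups with $r\ge2p$, we determine the rate for every $M$. The cost of ignorance is much smaller, but it stays at its initial order until $M$ is close to $\log_2N$.

(3) For permutation groups with fewer equivariant parameters, we find the sharp constant. In this regime each of the first actions removes half of the risk.

## 2 PRELIMINARIES

We use the regression model of Anonymous (2027). The learner observes $n\ge2p+2$ independent pairs

$$x_i\sim N(0,I_p),\qquad y_i=\Theta x_i+\xi_i,\qquad \xi_i\sim N(0,\sigma^2I_q),$$

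with noise independent of the covariates. Write $X=[x_1,\dots,x_n]$ and $d=n-p-1$, and let $\widetilde\Theta$ be the ordinary least squares (OLS) estimate.

A symmetry is a closed subgroup $G\le O(p)\times O(q)$. An element $g=(\phi(g),\psi(g))$ acts on coefficients by $U_gA=\psi(g)A\phi(g)^{-1}$. The fixed space of this action is $\mathcal E_G$. For $\rho>0$, the approximately equivariant coefficients form the cylinder

$$\mathcal T_G(\rho)=\{\Theta:\operatorname{dist}(\Theta,\mathcal E_G)\le\rho\},$$

with distance in Frobenius norm. For an integer $1\le r<pq$, let $\mathcal O_r$ be the class of symmetries with $\dim\mathcal E_G\le r$. Let $\mathcal P_r\subset\mathcal O_r$ be those consisting of pairs of permutation matrices. These groups permute the set $\Omega$ of all $N=p+q$ input and output coordinates.

The learner is not told $G$. It receives independent Haar draws $g_{1:M}=(g_1,\dots,g_M)$ from $G$, where $M\ge0$, independently of the regression data. For a class $\mathcal G$, we study

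$$\mathfrak M_{n,M}(\mathcal G,\rho)=\inf_{\widehat\Theta}\ \sup_{G\in\mathcal G}\ \sup_{\Theta\in\mathcal T_G(\rho)}\mathbb E\|\widehat\Theta-\Theta\|_F^2 .$$

Estimators may be randomized and may depend on $\mathcal G$, $\rho$ and $\sigma$. The loss equals prediction error because the design is isotropic. The constant $C$ and the constants in $\asymp$ and $\gtrsim$ are universal. Entropy $\mathsf H$ and mutual information $\mathsf I$ use natural logarithms.

## 3 SAMPLED ACTIONS OF AN ARBITRARY SYMMETRY

### 3.1 ITERATED AVERAGING AND ITS EXACT RISK

Composing the actions is more effective than averaging them once. Following the iterated twirling of Tóth & García-Ripoll (2007), define

$$A_M=\frac{I+U_{g_M}}2\cdots\frac{I+U_{g_1}}2,\qquad \widehat\Theta_a=A_M\widetilde\Theta+a(I-A_M)\widetilde\Theta .$$

Like plain averaging, this applies each action once.

**Proposition 1** (Risk of iterated averaging)**.** *Let $r_G=\dim\mathcal E_G$, $s=pq-r_G$ and $\theta=2^{-M}$. For $a\in[0,1]$,*

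$$\mathbb E\|\widehat\Theta_a-\Theta\|_F^2=\frac{\sigma^2}{d}\big[r_G+\theta s+a^2(1-\theta)s\big]+(1-a)^2(1-\theta)\operatorname{dist}^2(\Theta,\mathcal E_G).$$

### 3.2 THE MINIMAX PRICE OF SAMPLING

This estimator makes no attempt to learn the group from the labels. Over all compact groups, such an attempt cannot improve the rate.

**Theorem 2** (Arbitrary symmetries)**.** *For all $M\ge0$,*

$$\mathfrak M_{n,M}(\mathcal O_r,\rho)\asymp\frac{\sigma^2}{n}\big(r+pq\,2^{-M}\big)+\min\Big\{\rho^2,\frac{\sigma^2pq}{n}\Big\}.$$

The lower bound uses a finite Pauli group written in an unknown basis. This group has one equivariant parameter. After $M$ draws, the coefficient still ranges over a manifold of expected dimension at least $pq2^{-M}/16$.

## 4 SAMPLED ACTIONS OF A PERMUTATION SYMMETRY

Labels do help when the symmetry is known to permute coordinates. Throughout this section, $p/2\le q\le2p$.

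### 4.1 LINEAR DECAY WITH MANY EQUIVARIANT PARAMETERS

**Theorem 3** (Linear law)**.** *If $r\ge2p$, then for all $M\ge0$,*

$$\mathfrak M_{n,M}(\mathcal P_r,\rho)\asymp\frac{\sigma^2}{n}\big(r+N\log(2+N2^{-M})\big)+\min\Big\{\rho^2,\frac{\sigma^2pq}{n}\Big\}.$$

For example, take $r=2p$ and small $\rho$. The rate after $0.99\log_2N$ draws is the same as with no draws, yet $\log_2N$ draws give the rate for a known group. In the hard instance, each pair of inputs hides its own character of the group, and a draw reveals one bit of each character.

### 4.2 EXACT HALVING WITH FEW EQUIVARIANT PARAMETERS

That instance needs many coordinate orbits, and hence a large $r$. A smaller $r$ changes the law.

**Theorem 4** (Halving law with sharp constant)**.** *Fix $\delta\in(0,1)$. Let $N\to\infty$ with $n/N\to\infty$, $\rho^2=O(\sigma^2N/n)$, and*

$$\log^2N\le r\le N/\log^7N,\qquad 2^M\le(\log N)^{1-\delta}.$$

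*Then*

$$\mathfrak M_{n,M}(\mathcal P_r,\rho)=(2+o(1))\,2^{-M}\,\frac{\sigma^2N\log N}{n}.$$

In the worst case, the draws link the coordinates into about $2^{-M}N$ clusters. Locating each cluster costs $2\log N$ parameters. The upper bound shows that everything else about the group is of lower order, even though there are $2^{\Theta(N^2)}$ permutation groups on $N$ points (Roney-Dougal & Tracey, 2025).

### 4.3 THE INFORMATION LEFT AFTER SAMPLING

Both upper bounds follow from a statement that does not involve regression. Let $\mathcal Q_G$ be the partition of $\Omega^2$ into $G$-orbits. It determines $\mathcal E_G$, which consists of the matrices that are constant on orbits of entries.

**Proposition 5** (Residual information)**.** *Let $N\ge16$. Let $G$ be a random subgroup of $\mathrm{Sym}(\Omega)$ with any distribution. Given $G$, let $g_1,g_2,\dots$ be independent and uniform on $G$.*

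*(a) For $M\le T=\lceil\log_2N\rceil$,*
$$\mathsf I(G;g_{M+1:T}\mid g_{1:M})\le CN(T-M).$$

*(b) If $G$ always has at most $2N/\log^7N$ orbits on $\Omega$, then*
$$\mathsf H(\mathcal Q_G\mid g_{1:M})\le2^{-M}N\log N+C(M+1)N\log\log N .$$

The proof encodes further draws along a hierarchy of invariant partitions, paying $\log N$ for each orbit of the observed draws. For (b), only $O(\log\log N)$ further draws are encoded in full. The remaining ones are needed only on a small set of coordinates.

## 5 CONCLUSION

We determined the minimax value of sampled group actions in three regimes. The cost of an unknown group decays geometrically for arbitrary symmetries and linearly for permutation symmetries with $r\ge2p$. For permutation symmetries with smaller $r$, the risk initially halves with each draw. For $r<2p$, the full dependence on $M$ outside the range of Theorem 4 remains open. The estimators behind Theorems 3 and 4 come from a minimax argument, and we do not know whether efficient ones exist.

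## A EXTENDED RELATED WORK

**Sampled symmetry.** The $1/M$ bounds of Anonymous (2027) and Tahmasebi et al. (2026) concern fixed averaging procedures. Geometric convergence of iterated averaging was shown by Tóth & García-Ripoll (2007), and Proposition 1 only carries that calculation over to regression. The new part of Theorem 2 is the lower bound over all estimators.

**Unknown structure.** Soleymani et al. (2026) also give an efficient method for discovering a subgroup of bounded index in a known group. Our classes have no index restriction. Gao et al. (2015) determine the rate for block-constant matrices, which correspond to products of symmetric groups. Paying for an unknown subspace by its description length is classical (Birgé & Massart, 2001; Leung & Barron, 2006). Lemma 10 is a version of this principle that uses mutual information.

**Counting permutation groups.** Lemma 8 follows the pattern of the enumeration of boundedly generated transitive groups by Jaikin-Zapirain & Pyber (2011), which treats large alternating sections separately. Xia & Zheng (2026) present Pyber's bound $2^{O(N\log N)}$ for minimally transitive groups. Su & Xia (2026) show that these groups have only $2^{o(N)}$ orbit partitions on pairs up to relabelling, which is stronger than our bounds in that setting. We need a labelled count that allows intransitive groups, conditions on prescribed elements, and has the exact leading constant.

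## B EXTENDED BACKGROUND

### B.1 GAUSSIAN FACTS

Let $e_-$ and $e_+$ be the extreme eigenvalues of $XX^\top$. Each of the events $\sqrt{e_+}>\sqrt n+\sqrt p+t$ and $\sqrt{e_-}<\sqrt n-\sqrt p-t$ has probability at most $\exp(-t^2/2)$ (Davidson & Szarek, 2001). For $p\ge2$, $n\ge 2p+2$ and $t\ge1$, Proposition 10.4 of Halko et al. (2011) gives $\mathbb P(n/e_-\ge30t^2)\le t^{-5}$. Hence $\mathbb E[n/e_-]\le C$. By uniform integrability, this expectation tends to one when $n/p\to\infty$.

If $\Theta$ is finitely supported and $Y_t=\sqrt t\,\Theta+Z$ with independent standard Gaussian $Z$, then (Guo et al., 2005)

$$\int_0^1\mathbb E\|\Theta-\mathbb E[\Theta\mid Y_t]\|_F^2\,dt=2\,\mathsf I(\Theta;Y_1).\tag{1}$$

### B.2 PERMUTATION GROUPS

We write $\omega(L)$ for the number of orbits of $L$ on $\Omega$, and call its orbits on $\Omega^2$ *orbitals*. A *block system* is an invariant partition of a transitive action. We use four facts.

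**(G1)** A transitive action on $u$ points has at most $4^u$ block systems. Indeed, a block at least doubles when it is enlarged. The block through a given point is therefore generated by at most $\log_2u$ further points, and $u^{\log_2u}\le4^u$.

**(G2)** A primitive group of degree $m$ that does not contain $A_m$ has order at most $4^m$ (Praeger & Saxl, 1980). The same bound holds for every group of degree $m\le6$.

**(G3)** $S_m$ has at most $m^{C\log m}$ conjugacy classes of primitive subgroups (Pyber & Shalev, 1997). This uses the classification of finite simple groups.

**(G4)** Suppose a subgroup of a product of nonabelian simple groups surjects onto each factor. Then it is a direct product of full diagonal subgroups over a partition of the factors (Scott, 1980). For $m\ge7$, every automorphism of $A_m$ or $S_m$ is conjugation by a unique element of $S_m$.

## C PROOFS FOR ARBITRARY SYMMETRIES

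### C.1 ITERATED AVERAGING

*Proof of Proposition 1.* Each $U_g$ is orthogonal, fixes $\mathcal E_G$ pointwise, and preserves $\mathcal E_G^\perp$. On $\mathcal E_G^\perp$ it has mean zero. There $B=(I+U_g)/2$ satisfies $\mathbb EB=\mathbb EB^*B=I/2$, so $\mathbb EA_M=\mathbb EA_M^*A_M=\theta I$. With $R=aI+(1-a)A_M$, it follows that on $\mathcal E_G^\perp$

$$\mathbb ER^*R=(\theta+a^2(1-\theta))I,\qquad \mathbb E(I-R)^*(I-R)=(1-a)^2(1-\theta)I .$$

The OLS error is centered and independent of $R$. Its covariance is $\sigma^2I/d$, because $\mathbb E(XX^\top)^{-1}=I/d$. Expanding the square of $R(\widetilde\Theta-\Theta)-(I-R)\Theta$ gives the identity. □

Let $\mathcal F_M$ be the common fixed space of $U_{g_1},\dots,U_{g_M}$. Since $A_M$ is the identity there, $\dim\mathcal F_M\le\operatorname{tr}A_M^*A_M$. For a permutation group, the same argument applies to its action on $\mathbb R^\Omega$. Therefore

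$$\mathbb E\dim\mathcal F_M\le r_G+2^{-M}pq,\qquad \mathbb E\,\omega(\langle g_{1:M}\rangle)\le\omega(G)+2^{-M}N.\tag{2}$$

### C.2 REDUCTION TO WHITE NOISE

In the *white noise model*, the learner sees $g_{1:M}$ and $\Theta+Z$, where $Z$ has independent standard Gaussian entries.

**Lemma 6** (Transfer)**.** *(a) Suppose a white noise estimator has risk at most $\operatorname{dist}^2(\Theta,\mathcal E_G)+B$ for all $G\in\mathcal G$ and all $\Theta$. Then $\mathfrak M_{n,M}(\mathcal G,\rho)\le\rho^2+\sigma^2B\,\mathbb E[1/e_-]$.*

*(b) Suppose a prior on pairs with $G\in\mathcal G$ and $\Theta\in\mathcal E_G$ has white noise Bayes risk $B$. Then $\mathfrak M_{n,M}(\mathcal G,\rho)\ge\gamma\sigma^2B/n$, where $\gamma\gtrsim1$ always and $\gamma\to1$ when $n/p\to\infty$.*

*Proof.* (a) Given $X$, the rows of $\widetilde\Theta$ are independent Gaussians with covariance $\sigma^2(XX^\top)^{-1}\preceq(\sigma^2/e_-)I$. Add Gaussian noise to reach the latter covariance, rescale, and apply the estimator.

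(b) Put $u=(\sqrt n+\sqrt p+n^{1/4})^2$ and scale the prior by $\sigma/\sqrt u$. When $e_+\le u$, the responses can be simulated by adding Gaussian noise to $(\Theta+\sigma Z/\sqrt u)X$. The Bayes risk given such an $X$ is thus at least $\sigma^2B/u$. Take $\gamma=(n/u)(1-\exp(-\sqrt n/2))$. □

We also use the lower bound for a known group. Split the rows into $a=\min\{q,r\}$ nonempty sets and the columns into $\lfloor r/a\rfloor$ nonempty sets. The product of their symmetric groups has $r/2\le r_G\le r$. For this group, Theorem 2 of Anonymous (2027) bounds the minimax risk below by $\frac2{27}[\sigma^2r_G/n+\min\{\rho^2,\sigma^2(pq-r_G)/n\}]$. Draws from a known group are only auxiliary randomness. Hence, for both classes,

$$\mathfrak M_{n,M}\gtrsim\sigma^2r/n+\min\{\rho^2,\sigma^2pq/n\}.\tag{3}$$

### C.3 THE PAULI LOWER BOUND

The next lemma is an inequality of van Trees type.

**Lemma 7** (Manifold prior)**.** *Let $\mathcal M$ be a compact smooth submanifold of Euclidean space, without boundary and of dimension $D$. If $\Theta$ is uniform on $\mu\mathcal M$, the Bayes risk for observing $\Theta+Z$ is at least $D-o(1)$ as $\mu\to\infty$.*

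*Proof.* Let $\Pi_\vartheta$ be the tangent projector at $\vartheta\in\mu\mathcal M$. The tangential divergence theorem states that $\int\operatorname{div}f=\int\langle f,\eta\rangle$, where $-\eta$ is the mean curvature vector and $\|\eta\|=O(1/\mu)$. Let $\widehat\Theta$ be the posterior mean and $\varphi$ the Gaussian density. Apply the theorem to $f(\vartheta)=(\vartheta-\widehat\Theta(y))\varphi(y-\vartheta)$ and integrate over $y$. This gives

$$D=\mathbb E\langle\Theta-\widehat\Theta,\ \eta(\Theta)-\Pi_\Theta Z\rangle .$$

The second argument has mean square $D+O(\mu^{-2})$. The Cauchy–Schwarz inequality finishes the proof. □

*Proof of Theorem 2.* For the upper bound, use Proposition 1 with $a=0$ if $\rho^2\le\sigma^2pq/n$ and with $a=1$ otherwise, noting that $d\ge n/2$. By (3) and Lemma 6(b), it remains to find a prior with $r_G=1$ and white noise Bayes risk $\gtrsim pq2^{-M}$. The white noise model is symmetric under transposition, so assume $q\le p$.

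*The group.* Choose powers of two $Q$ and $R=2^b$ with $Q\in(q/2,q]$ and $QR\in(p/2,p]$. Then $QR\ge2$. The real Pauli matrices of size $Q$ are the $Q^2$ tensor products of

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

They form an orthogonal basis, in which $Q(Q+1)/2$ elements are symmetric and the others are skew. Any two commute or anticommute, and only the identity commutes with all. With signs, they form a group $\Gamma$.

Let $\Gamma\times\mathbb F_2^b$ act by $\psi(P,z)=P$ and $\phi_0(P,z)=P\otimes\operatorname{diag}(\chi(z))_\chi$, where $\chi$ ranges over the $R$ characters of $\mathbb F_2^b$. Each basis matrix $P'\otimes e_\chi^\top$ is multiplied by a sign character of the group. This character is trivial only for $\Theta_0=I\otimes e_{\rm triv}^\top$. Two further independent signs act on the unused inputs and the unused outputs. They force all other entries of an equivariant matrix to vanish, so $r_G=1$.

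*The prior.* Draw $O$ from Haar measure on $O(QR)$, and set $\phi=O^\top\phi_0O$ and $\Theta=\mu\Theta_0O$. Reveal which abstract elements $g_t$ were drawn. Let $\mathcal C$ be the centralizer of the $\phi_0(g_t)$ in $O(QR)$. We may generate $O$ as $O_1O_2$, with $O_1$ and $O_2$ independent and Haar on $\mathcal C$ and $O(QR)$ respectively. The observed actions do not depend on $O_1$. After $O_2$ is also revealed, $\Theta$ is uniform on an isometric copy of $\mu\Theta_0\mathcal C$.

*The dimension.* Suppose that $\psi(g_t)V=V\phi_0(g_t)$ for all $t$, and that $V\Theta_0^\top$ is skew or zero. Then

$$B=\Theta_0^\top V-V^\top\Theta_0-\Theta_0^\top V\Theta_0^\top\Theta_0$$

is skew and commutes with every $\phi_0(g_t)$. Since $\Theta_0\Theta_0^\top=I$, we have $\Theta_0B=V$, so $V$ is tangent to $\Theta_0\mathcal C$. Exactly $Q^2R-Q(Q+1)/2\ge Q^2R/4\ge pq/16$ basis matrices satisfy the skewness condition. Each of them is fixed by all the draws with probability $2^{-M}$. The expected dimension of $\Theta_0\mathcal C$ is therefore at least $pq2^{-M}/16$. There are finitely many possible abstract draws, so Lemma 7 with large $\mu$ completes the proof. □

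## D PROOF OF THE INFORMATION BOUNDS

Throughout this appendix, $N\ge16$ and $\lambda=\log N$.

### D.1 COUNTING EXTENSIONS OF A TUPLE

**Lemma 8** (Weighted count)**.** *Fix $g_1,\dots,g_M\in\mathrm{Sym}(\Omega)$, generating $K$. Let $k\ge1$ and $T=M+k$. For $g_{M+1:T}\in\mathrm{Sym}(\Omega)^k$, put $L=\langle g_{1:T}\rangle$ and $\nu(L)=\min\{N,\omega(L)\log_2N\}$. Then*

$$\sum_{g_{M+1:T}}|L|^{-k}N^{-2\nu(L)}\le N^{\omega(K)}\,C^{NT}\lambda^{2MN}.$$

*Proof.* **Step 1: fixing a forest.** For each tuple, choose a maximal chain of block systems on every $L$-orbit. The blocks form a forest whose roots are the orbits and whose leaves are the points. An internal node $v$ has $m_v\ge2$ children, on which its stabilizer acts primitively.

A *layer* is the set of nodes of one depth in one tree. The group $L$ is transitive on each layer. The number $\ell$ of internal layers is at most $\nu(L)$. The forest has fewer than $2N$ nodes, so it has one of at most $16^N$ isomorphism types.

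Fix a model $\mathsf F$ of one type, and put $w=\prod_vm_v!$. A forest of this type has at least $w$ isomorphisms $\pi$ onto $\mathsf F$. Set $h_t=\pi g_t\pi^{-1}$. The pair $(\pi,h)$ determines the tuple.

Fix the value of $\pi$ at one chosen point of every $K$-orbit. There are at most $N^{\omega(K)}$ ways to do so. Since $\pi g_t=h_t\pi$ for $t\le M$, the tuple $h$ now determines $\pi$. It therefore suffices to show that the tuples $h$ that arise satisfy

$$\sum_h|\langle h\rangle|^{-k}\le w\,N^{2\ell}\,C^{NT}\lambda^{2MN}.\tag{4}$$

**Step 2: revealing one depth.** Every $h_t$ fixes the roots. Suppose $h$ is known through depth $i$, where it generates a group $\bar L$. The ancestor at depth $i$ of each $\pi(x)$ is then known, whenever it exists. We count the extensions of $h$ to the $n_i$ nodes at depth $i+1$.

For an extension, let $L_i$ be the kernel of the restriction from the extended group to $\bar L$. Then $|\langle h\rangle|=\prod_i|L_i|$. Assign each internal layer at depth $i$ one of the following three kinds, in at most $3^{n_i}$ ways. We write $u$ for the number of nodes in a layer and $m$ for their number of children.

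*Small layers.* Here $m\le6$, or the primitive group on the children does not contain $A_m$. Choose a representative $P$ of its conjugacy class, in at most $C^m$ ways by (G3). By the wreath product embedding, the children of each node can be numbered so that every $h_t$ maps children to children by elements of $P$. By (G2), the layer has at most $C^m\,m!^u\,4^{muT}$ extensions.

*Determined layers.* Here the layer is not small, and the group induced by $L_i$ on the children of a node does not contain $A_m$. That group is normal in $A_m$ or $S_m$, so it is trivial. Thus $\bar L$ itself acts on the children of the layer.

Fix a node $v$ of the layer. The kernel of the action of $\bar L_v$ on the children of $v$ is the centralizer of a chief factor $A_m$ of $\bar L_v$. By the Jordan–Hölder theorem, there are at most $\log_2N!\le N^2$ such centralizers. By (G4), the kernel determines the action of $\bar L_v$ up to isomorphism. It therefore determines the induced action of $\bar L$ up to renumbering the children of each node. The layer has at most $N^2m!^u$ extensions.

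*Alternating layers.* Here $m\ge7$, and $L_i$ induces a group containing $A_m$ on the children of each node. We treat all these layers at depth $i$ together.

Let $D$ be the derived subgroup of the group that $L_i$ induces on all their children. By (G4), $D$ is a product of diagonal alternating groups over a partition of the nodes into *classes*. For two nodes in one class, there is a unique $D$-equivariant bijection between their children. Every $h_t$ normalizes $D$, so it preserves the partition and this system of bijections.

We first record the partition. On each layer it is a block system, which gives at most $4^{n_i}$ choices in total by (G1). Order the layers. For one node in each layer, name a classmate in an earlier layer or declare that there is none. This takes at most $N$ choices per layer, and it determines the partition by $\bar L$-invariance.

Let $v_j$ be the first node of class $j$ in the earliest layer that the class meets. We call it the *leader*, and write $\Delta_j$ for its set of children. Record the bijections from all other nodes to their leaders, in $\prod_{v\text{ not a leader}}m_v!$ ways. Each $h_t$ is now determined by the permutation it induces on $\bigsqcup_j\Delta_j$, and its action on the indices $j$ is already known. Put

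$$W=\prod_j|\Delta_j|!\le2^{n_i}|D|\le 2^{n_i}|L_i|.$$

There are at most $W^k$ choices for $h_{M+1:T}$. Step 3 shows that there are at most $WB_i$ choices for $h_{1:M}$, where $B_i\ge1$ depends only on $\mathsf F$ and $M$, and

$$\prod_iB_i\le8^Ne^{2MN}\lambda^{2MN}.\tag{5}$$

The weight $|L_i|^{-k}$ cancels $W^k$ up to a factor $2^{n_ik}$. The remaining factor $W$ supplies $m_v!$ for the leaders. Combining the three kinds gives

$$\sum_{\text{extensions}}|L_i|^{-k}\le B_i\,N^{2\ell_i}\,C^{n_iT}\prod_{v\text{ internal at depth }i}m_v!,$$

where $\ell_i$ is the number of internal layers at depth $i$. This bound does not depend on the earlier choices. Multiplying over $i$ and using $\sum_in_i<2N$ proves (4).

**Step 3: the prescribed generators.** Consider an alternating layer that contains leaders, and let $\Delta$ be the union of their sets $\Delta_j$. By transitivity, every node of this layer has its leader in this layer, and each $h_t$ preserves $\Delta$. We count the actions of $h_{1:M}$ on $\Delta$ in three cases.

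- *Each child has more than $\lambda$ leaves below it.* Use the bound $m!\le N^m$ for each node and each $t\le M$. At most $2N/\lambda$ nodes of $\mathsf F$ have more than $\lambda$ leaves. All such layers together therefore contribute at most $N^{2MN/\lambda}=e^{2MN}$.
- *Each node of the layer has at most $\lambda$ leaves below it.* Use $m!\le\lambda^m$. All such layers together contribute at most $\lambda^{2MN}$.
- *Neither condition holds.* This happens for at most one layer in each tree.

In the third case, let $\Omega'$ be the set of points that $\pi$ sends into the tree. It is a known union of $K$-orbits. For $x\in\Omega'$, take the ancestor of $\pi(x)$ at depth $i+1$ and apply the recorded bijection to the leader. This defines a surjection $\kappa:\Omega'\to\Delta$ with $\kappa g_t=h_t\kappa$ for $t\le M$.

The images of two $K$-orbits under $\kappa$ are equal or disjoint. Select $K$-orbits whose images partition $\Delta$, in at most $2^{|\Omega'|}$ ways. Record the fibers of $\kappa$ on them, in at most $4^{|\Omega'|}$ ways by (G1). The index $j$ of each fiber is known from its ancestors at depth $i$. The values of the fibers can thus be assigned in at most $\prod_{\Delta_j\subset\Delta}|\Delta_j|!$ ways. These data determine $h_{1:M}$ on $\Delta$.

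The last factor is the part of $W$ that belongs to this layer. The factors $8^{|\Omega'|}$ multiply to at most $8^N$ over all trees. This proves (5). □

### D.2 COMPLETING THE ORBIT PARTITION

**Lemma 9** (Completion)**.** *For fixed $L\le\mathrm{Sym}(\Omega)$, the groups $G\supseteq L$ give at most $\exp(C[N+\lambda^7\omega(L)])$ distinct partitions $\mathcal Q_G$.*

*Proof.* We first find a set $S$ with $|S|\le4N/\lambda^2+3\lambda^5\omega(L)$ such that $S^2$ meets every $L$-orbital. Call an $L$-orbit large if it has at least $3\lambda^5$ points. Let $S_1$ and $S_2$ be independent random sets, each containing each point independently with probability $\lambda^{-2}$.

An orbital between two large orbits is a biregular bipartite graph. By Hall's theorem, it has a matching of size at least $3\lambda^5$. It therefore misses $S_1\times S_2$ with probability at most $e^{-3\lambda}=N^{-3}$. By a union bound and Markov's inequality, some outcome meets all these orbitals and has $|S_1|+|S_2|\le4N/\lambda^2$. Let $S$ consist of $S_1\cup S_2$, every orbit that is not large, and one point of each large orbit. Then $S^2$ meets the remaining orbitals too. Mark one pair of $S^2$ in each orbital. These choices depend only on $L$.

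Now fix $G\supseteq L$ and build a graph on the $L$-orbitals. In each round, draw $h$ uniformly from $G$. Join each orbital to the orbital that contains the image of its marked pair under $h$. Every component stays inside one $G$-orbital.

Let $E$ be the number of components minus the number of $G$-orbitals. Within a $G$-orbital, all components but one contain at most half of its pairs. Each of these is joined to another component in the next round with probability at least $1/2$. If $u$ components are joined to others, $E$ falls by at least $u/2$. Hence each round multiplies $\mathbb EE$ by at most $3/4$.

Since $N^2(3/4)^{7\lambda}<1$, some $\lceil7\lambda\rceil$ elements of $G$ give $E=0$. Their restrictions to $S$ determine $\mathcal Q_G$. There are at most $N^{\lceil7\lambda\rceil|S|}$ possible restrictions, which gives the bound. □

### D.3 FROM COUNTS TO INFORMATION

*Proof of Proposition 5.* For a discrete variable $V$ and positive weights $w$, Gibbs' inequality gives $\mathsf H(V)\le\log\sum_vw(v)-\mathbb E\log w(V)$. Apply it to $g_{M+1:T}$ given $g_{1:M}$, with the weights of Lemma 8. Subtract $\mathsf H(g_{M+1:T}\mid G,g_{1:M})=k\,\mathbb E\log|G|$ and use $|L|\le|G|$. For every $T>M$, this yields

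$$\mathsf I(G;g_{M+1:T}\mid g_{1:M})\le\lambda\,\mathbb E[\omega(K)+2\nu(L)]+CNT+2MN\log\lambda.\tag{6}$$

(a) With $M=0$ and $T=\lceil\log_2N\rceil$, (6) gives $\mathsf I(G;g_{1:T})\le CNT$. This information is the sum of the increments

$$\mathsf I(G;g_t\mid g_{1:t-1})=\mathsf H(g_t\mid g_{1:t-1})-\mathbb E\log|G| .$$

By exchangeability, the increments are nonincreasing in $t$. The last $T-M$ of them therefore sum to at most $CN(T-M)$.

(b) Take $T=M+\lceil7\log_2\lambda\rceil$. By (2), $\mathbb E\omega(K)\le2^{-M}N+2N\lambda^{-7}$ and $\mathbb E\omega(L)\le3N\lambda^{-7}$. In particular, $\lambda\,\mathbb E\nu(L)\le CN$, and Lemma 9 gives $\mathsf H(\mathcal Q_G\mid g_{1:T})\le CN$. Since $\mathcal Q_G$ is a function of $G$,

$$\mathsf H(\mathcal Q_G\mid g_{1:M})\le\mathsf I(G;g_{M+1:T}\mid g_{1:M})+\mathsf H(\mathcal Q_G\mid g_{1:T}).$$

The claim follows from (6). □

## E PROOFS FOR PERMUTATION SYMMETRIES

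### E.1 UPPER BOUNDS

**Lemma 10** (From information to risk)**.** *Let $\mathcal F\supseteq\mathcal E_G$ be a subspace determined by $G$ and finitely many draws $g_1,g_2,\dots$. Suppose that $\mathbb E\dim\mathcal F\le D$ and $\mathsf I(G;\mathcal F\mid g_{1:M})\le J$ for every distribution of $G$ on $\mathcal P_r$. Then for each $\varepsilon\in(0,1)$, some white noise estimator has risk at most*

$$\operatorname{dist}^2(\Theta,\mathcal E_G)+\frac{2J+D\log(1/\varepsilon)}{1-\varepsilon}+1\tag{7}$$

*for all $G\in\mathcal P_r$ and all $\Theta$.*

*Proof.* Fix a finitely supported prior on $(G,\Theta)$. Let $m(t)$ be the Bayes risk given $(Y_t,g_{1:M})$, and let $m'(t)\le m(t)$ be the Bayes risk when $\mathcal F$ is also given. Projecting $Y_t/\sqrt t$ onto $\mathcal F$ shows that $m'(t)\le D/t+\mathbb E\operatorname{dist}^2(\Theta,\mathcal E_G)$. By (1), the chain rule and data processing,

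$$\int_0^1(m-m')\,dt=2\,\mathsf I(\mathcal F;Y_1\mid g_{1:M})\le2J .$$

Since $m$ is nonincreasing, $(1-\varepsilon)m(1)\le\int_\varepsilon^1m\,dt$. Thus $m(1)$ is at most the prior mean of (7) minus one.

Averaging estimators does not increase their average risk. A separating hyperplane argument therefore gives an estimator satisfying (7) on any finite set of parameters.

To pass to all parameters, let $P_0$ be the law of the data for $G=S_p\times S_q$ and $\Theta=0$. This law dominates all the others. The estimators satisfying (7) at this parameter form a weakly compact ball in $L^2(P_0)$. Every other constraint is convex and, by Fatou's lemma, closed. It is therefore weakly closed. The finite intersection property gives the estimator. □

*Upper bound in Theorem 3.* Theorem 2 suffices if $N<16$, if $M\ge\log_2N$, or if $\rho^2\ge\sigma^2pq/n$. Otherwise take $\mathcal F=\mathcal F_T$ with $T=\lceil\log_2N\rceil$. By (2), we may take $D=r+N$. By Proposition 5(a), we may take $J=CN(T-M)$, which is $O(N\log(2+N2^{-M}))$. Apply Lemma 10 with $\varepsilon=1/2$, followed by Lemma 6(a) and Appendix B.1. □

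*Upper bound in Theorem 4.* If $G$ has $t_1$ row orbits and $t_2$ column orbits, then $t_1t_2\le r$. Hence $\omega(G)\le r+1\le2N/\log^7N$. Take $\mathcal F=\mathcal E_G$ and $D=r$. We have $M=O(\log\log N)$ and $2^{-M}\log N\ge\log^\delta N$. Proposition 5(b) therefore allows $J=(1+o(1))2^{-M}N\log N$, and both $r$ and $n\rho^2/\sigma^2$ are $o(J)$. Apply Lemmas 10 and 6(a), use $\mathbb E[n/e_-]\to1$, and then let $\varepsilon\to0$. □

### E.2 LOWER BOUNDS

Both constructions reduce to the classical single spike problem (Donoho et al., 1992).

**Lemma 11** (Single spike)**.** *Fix $\varepsilon\in(0,1)$ and put $\tau^2=2(1-\varepsilon)\log b$. Let $\beta_b$ be the Bayes risk for estimating $\tau e_I$ from $\tau e_I+Z$, where $I$ is uniform on $\{1,\dots,b\}$. Then $\beta_b>0$ for $b\ge2$, and $\beta_b\ge(1-o(1))\tau^2$ as $b\to\infty$.*

*Proof.* The posterior weight $w$ of the true index satisfies $w<1$ and $w\le\exp(\tau[\tau+Z_I-\max_{i\ne I}Z_i])$. The maximum is $(1+o(1))\sqrt{2\log b}$ in probability, so $w\to0$ in probability. Finally, $\beta_b\ge\tau^2\mathbb E(1-w)^2$. □

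*Lower bound in Theorem 3.* Choose $k$ with $2^k\in(q/2,q]$, so that $N<6\cdot2^k$. If $M\ge k$, then (3) suffices. Assume $M<k$.

Index $2^k$ rows by $x\in\mathbb F_2^k$, and form $\lfloor p/2\rfloor$ pairs of columns $(j,0),(j,1)$. Draw independent uniform vectors $a_j\in\mathbb F_2^k$. Let $v\in\mathbb F_2^k$ act by

$$x\mapsto x+v,\qquad (j,e)\mapsto(j,e+\langle a_j,v\rangle),$$

and let a separate symmetric group permute the unused rows. There are $p$ orbits of entries in the indexed rows and at most $p$ in the others. Hence $G\in\mathcal P_r$. The matrix with entries

$$\Theta_{x,(j,e)}=\mu(-1)^{\langle a_j,x\rangle+e},$$

and zeros elsewhere, lies in $\mathcal E_G$.

The draws reveal $v_1,\dots,v_M$, and about each $a_j$ they reveal only the bits $\langle a_j,v_t\rangle$. Reveal further linear functionals until each $a_j$ is uniform on a coset of size $b=2^{k-M}$. The $a_j$ remain independent, and distinct values of $a_j$ give orthogonal blocks of equal norm. With $\mu$ chosen accordingly, we obtain $\lfloor p/2\rfloor$ independent copies of Lemma 11 with $\varepsilon=1/2$. The Bayes risk is $\gtrsim p\log b\gtrsim N\log(2+N2^{-M})$. Lemma 6(b) and (3) finish the proof. □

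*Lower bound in Theorem 4.* Fix $\varepsilon\in(0,1/4)$. Fix a power of two $b\ge8$ with $\beta_b\ge2(1-2\varepsilon)\log b$. Let $B$ be the elementary abelian group of order $b$. Let $j$ be the largest integer with $b^j\le\varepsilon N$, and put $V=B^j$. Then $j\log b\sim\log N$.

*The prior.* Reserve $jb$ probe rows and $jb$ probe columns, each indexed by $(a,z)\in[j]\times B$. Put $c=\lfloor(p-jb)/|V|\rfloor$. Label a fixed set of $c|V|$ other columns by a uniformly random bijection with $[c]\times V$. A column with label $(\cdot,x)$ has entry $2^{-M/2}\tau$ in the probe rows $(a,x_a)$, and zeros elsewhere. An element $v\in V$ acts on labels by $x\mapsto x+v$ and on probe rows by $(a,z)\mapsto(a,z+v_a)$.

Repeat this construction independently with rows and columns exchanged, using a second copy of $V$ and $c'=\lfloor(q-jb)/|V|\rfloor$. The unused rows and columns are zero and are permuted by their own symmetric groups. Let $G$ be the product of these four factors. Then $\Theta\in\mathcal E_G$.

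A row orbit and a column orbit that belong to different factors form a single orbit of entries. If they belong to the same copy of $V$, they form $b$ orbits. Since $c+c'\le b/\varepsilon$ and $j\le\frac12\log N$, for large $N$,

$$\dim\mathcal E_G\le(j+c+1)(j+c'+1)+jb(c+c')\le\log^2N\le r .$$

*The posterior given the draws.* With probability $1-o(1)$, the $M$ sampled vectors are linearly independent in both copies of $V$. Condition on such draws. In each copy, their span acts freely and in a known way on the labelled coordinates. The total number of orbits on these coordinates is

$$P=2^{-M}(c+c')|V|\ge(1-3\varepsilon)2^{-M}N .$$

Choose a representative $o$ of each orbit. The labels of the representatives determine the labelling. They are distributed as independent uniform labels, conditioned to lie in distinct orbits of the span. If one copy has $P_1$ orbits, this condition has probability $P_1!/P_1^{P_1}\ge e^{-P_1}$ in that copy. Its overall probability is thus at least $e^{-P}$.

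Consider the entry where $o$ meets the probe $(a,z)$. Let $E_{o,a,z}$ be the normalized indicator of its orbit under the span, which has $2^M$ entries. These matrices are known and orthonormal. Writing $x_o\in V$ for the label of $o$, we have

$$\Theta=\tau\sum_{o}\sum_{a=1}^jE_{o,a,x_{o,a}}.$$

*Removing the dependence.* Let $\widehat\Theta$ be the posterior mean, viewed as a fixed function of the observed matrix. Evaluate it first in the reference model where the labels $x_o$ are independent and uniform. That model consists of $Pj$ independent copies of Lemma 11.

Given the observed matrix, the $Pj$ losses are independent and lie in $[0,4\tau^2]$. Their conditional means are at least the reference posterior variances. These variances are themselves independent, lie in $[0,\tau^2]$, and have mean $\beta_b$. Two applications of Hoeffding's inequality give

$$\mathbb P_{\rm ref}\big(\|\widehat\Theta-\Theta\|_F^2<(1-\varepsilon)Pj\beta_b\big)\le2e^{-c_0Pj},$$

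where $c_0>0$ depends only on $b$ and $\varepsilon$. Under the actual prior, this probability is at most $2e^{P-c_0Pj}$. It tends to zero because $j\to\infty$. The Bayes risk is therefore at least

$$(1-o(1))(1-\varepsilon)(1-2\varepsilon)(1-3\varepsilon)\cdot2\cdot2^{-M}N\log N .$$

Apply Lemma 6(b) and let $\varepsilon\to0$. □
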